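# Understanding the Edge of Stability without a Manifold of Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigorous analyses of the Edge of Stability (EoS) for general losses are local. They follow the iterates near a manifold of minimizers or a reference curve, and they assume a simple top Hessian eigenvalue $\lambda_1$. We give a global analysis that assumes only a nonnegative loss with bounded derivatives. It applies, from any initialization and at any learning rate $\eta$, to gradient methods whose steps have a small maximal length $r$. Examples are smoothly clipped gradient descent (GD), and normalized, sign and spectral descent with an offset in the denominator.

An explicit potential forces all these methods towards period-two motion, and noise of size $r^{100}$ keeps their stableness below $2+o(1)$ at almost every step of a long run. Our main theorem concerns clipped and normalized GD. Their effective learning rate tunes itself to $\min\{\eta,2/\lambda_1\}$, they obey a Descent Lemma for a hidden objective $L+r^2\varphi(\lambda_1)$ with explicit $\varphi$, and they reach its stationary points in a time-averaged sense. The result is uniform over the class of losses. It also describes plain GD on $L$ for as long as its steps stay short.

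## 1 Introduction

GD has a complete theory when the learning rate (LR) $\eta$ and the sharpness $\lambda_1=\lambda_{\max}(\nabla^2L)$ satisfy $\eta\lambda_1<2$. For every smooth loss and every initialization, the Descent Lemma shows that the loss decreases and that the iterates become nearly stationary. Cohen et al. (2021) found that neural networks are trained outside this theory, on the *Edge of Stability*. There (a) the iterates oscillate, (b) the sharpness is held near $2/\eta$, and (c) the loss falls only over long time scales.

Arora, Li and Panigrahi (2022) proved, for Normalized GD and for GD on $\sqrt L$, that the oscillation drives a slow flow which reduces sharpness. They need a smooth nondegenerate manifold of minimizers, an eigengap, and a well-aligned starting point near the manifold. They leave open both the behavior away from the manifold and the analysis of GD on $L$ itself. We ask whether EoS has a theory with the scope of the classical one, covering all smooth losses and all initializations.

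Some restriction is needed, because plain GD diverges on a quadratic with $\eta\lambda_1>2$. We restrict the length of the steps and leave the landscape free. A *profile* is an even, convex, $1$-Lipschitz function $h:\mathbb R^D\to\mathbb R$ with $h(0)=0$. For $0<r\le 1/3$ we study

$$x_{t+1}=x_t-r\,d_t,\qquad d_t\in\partial h(p_t),\qquad p_t=\frac{\nabla L(x_t)+\xi_t}{r}.\tag{1}$$

The noise always satisfies $\|\xi_t\|\le\sigma:=r^{100}$. A run is *perturbed* if the $\xi_t$ are independent and uniform on the ball of radius $\sigma$.

**Definition 1.1 (Stableness).** For $h\in C^2$, the stableness $S(x)$ is the largest eigenvalue of $\nabla^2h(\nabla L(x)/r)\,\nabla^2L(x)$.

Thus $S(x)>2$ exactly when the Jacobian of the noiseless update has an eigenvalue below $-1$. Where (1) coincides with plain GD, $S=\eta\lambda_1$.

### 1.1 Gradient Methods with Bounded Steps

Taking $h$ to be a norm gives exact Normalized GD, sign descent and spectral descent (Muon without momentum). The smooth examples we have in mind are the following.

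- **(E1) Normalized GD with an offset.** Here $h(p)=\sqrt{\|p\|^2+\eta^{-2}}-\eta^{-1}$, so the step is $-r\nabla L/\sqrt{\|\nabla L\|^2+(r/\eta)^2}$.
- **(E2) Clipped GD.** Here $\nabla h(p)=\eta p$ if $\eta\|p\|\le\frac12$, and $\nabla h(p)=\big(1-\frac1{4\eta\|p\|}\big)\frac p{\|p\|}$ otherwise. This is plain GD with LR $\eta$ on every step of length at most $r/2$.
- **(E3) Sign and spectral descent with an offset.** For $a>0$, take $h(p)=D^{-1/2}\sum_i(\sqrt{p_i^2+a^2}-a)$. For matrices $Z$ with $n$ columns, take $h(Z)=n^{-1/2}\operatorname{tr}((Z^\top Z+a^2I)^{1/2}-aI)$.

**Our Contribution:** We prove a global form of each of (a), (b) and (c), with no relation imposed between $\eta$ and the curvature.

1. For every profile, an explicit potential decreases unless consecutive steps nearly cancel (Theorem 4.3).
2. For smooth profiles, $S(x_t)\le2+o(1)$ at almost every step of a long perturbed run. For (E1) and (E2) the effective LR is then $\min\{\eta,2/\lambda_1\}+o(1)$, and the bounds depend on the dimension only through $\log D$ (Theorem 4.4).
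3. Over windows of many steps, (E1) and (E2) perform subgradient descent on a sharpness-penalized objective $F$ and satisfy a Descent Lemma for it (Theorem 4.5). For (E1),

$$F=L+\frac{r^2}{8}\cdot\frac{(\lambda_1-2/\eta)_+^2}{\lambda_1}.\tag{2}$$

It follows that these two methods reach time-averaged stationarity for $F$ in $O(r^{-4})$ steps (Corollary 4.6). This covers every smooth network trained with weight decay. For sign and spectral descent we identify the corresponding objective and prove descent wherever the oscillation is strictly stable (Theorem 4.8).

**Novelty of Our Analysis:** Without a manifold there is no projection map to track, and we replace it by two tools. The first is a potential on pairs of consecutive iterates, chosen so that the Hessian cancels from its increment. The second is a chain rule along oscillating trajectories that is uniform over all smooth losses. We obtain it from a finiteness theorem of real algebraic geometry, applied to Taylor polynomials.

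## 2 Related Works

**Dynamics near a Manifold:** The approach of Arora et al. (2022) was extended to normalization with weight decay by Lyu et al. (2022). MacDonald and Vidal (2026) analyze large-step GD near a manifold of flat minima. Josz (2026) studies the implicit regularization of Normalized GD.

**Self-stabilization and Central Flows:** Damian et al. (2023) couple GD to a sharpness-constrained trajectory over the time scale of the self-stabilization cycle, assuming an eigengap and progressive sharpening. The central flow of Cohen et al. (2025) describes long runs with several unstable eigenvalues, but its derivation is heuristic. Berthier (2026) derives it formally in a sharp valley. Triggiano (2026) proves an averaging theorem for a structured class of losses with a fixed unstable direction. We use none of these structural assumptions.

**Potentials for Period-Two Dynamics:** Energies that are bilinear in consecutive states go back to Goles and Olivos (1980) and Marcus and Westervelt (1989). Bartlett et al. (2023) use a related potential for sharpness-aware minimization on quadratics. The function $W_t$ in Appendix D extends the edge coupling of Litman (2026) to general profiles. Regis and Chewi (2026) model EoS as descent–ascent on that coupling.

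**Non-Euclidean Methods:** Update (1) is a dual space preconditioning in the sense of Maddison et al. (2021), whose analysis assumes a stability condition. Islamov et al. (2026) observe EoS for non-Euclidean descent in experiments.

**Tools:** Lemma B.1 adapts the coupling argument of Jin et al. (2017), which Arora et al. also use. Our chain rule is related to those of Davis et al. (2020) and Schechtman (2024) for definable functions and families. We derive it from the decomposition theorem of Kurdyka and Parusiński (2006).

## 3 Warm-up: Quadratic Loss Functions

Let $h^*$ be the convex conjugate of $h$. It is even, nonnegative, and infinite outside the unit ball. Define

$$B_t:=h^*(-d_t)-h^*(d_{t+1})+\langle p_{t+1},\,d_t+d_{t+1}\rangle .$$

Since $p_{t+1}\in\partial h^*(d_{t+1})$, this is a Bregman divergence between $-d_t$ and $d_{t+1}$. So $B_t\ge0$, and it measures how far a step is from undoing the previous one.

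**Proposition 3.1.** Let $L(x)=\frac12x^\top Ax$ with $A\succeq0$, let $h$ be any profile, and let $\xi_t=0$. Then $V_t:=\frac12x_t^\top Ax_{t+1}+\frac{r^2}2h^*(d_t)$ satisfies $V_{t+1}=V_t-\frac{r^2}2B_t$, and $\sum_tB_t<\infty$.

*Proof.* The identity follows from $Ax_{t+1}=rp_{t+1}$, from $x_{t+2}-x_t=-r(d_t+d_{t+1})$, and from the evenness of $h^*$. With $m_t=(x_t+x_{t+1})/2$,

$$V_t=L(m_t)-r^2\Big(\tfrac18d_t^\top Ad_t-\tfrac12h^*(d_t)\Big)\ge-\tfrac{r^2}8\|A\|.\qquad\square$$

The last formula suggests that the method minimizes the loss over the midpoint and maximizes the bracket over the step. Indeed, $\pm rd/2$ is a two-cycle exactly when $d$ is a critical point of the bracket. For a general loss the maximal value of the bracket varies with the midpoint, and it will be the implicit regularizer.

## 4 Main Results

### 4.1 Preliminary and Notations

We write $\lambda_1(x)$ for the top eigenvalue of $\nabla^2L(x)$. The midpoint and the two-step displacement are

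$$m_t:=\tfrac12(x_t+x_{t+1}),\qquad e_t:=x_{t+2}-x_t=2(m_{t+1}-m_t).$$

Guided by Section 3, define

$$Q(x,d):=\tfrac18d^\top\nabla^2L(x)d-\tfrac12h^*(d),\qquad R(x):=\max_dQ(x,d),\qquad F:=L+r^2R,$$

$$G(x,d):=\nabla L(x)+\tfrac{r^2}8\nabla^3L(x)[d,d],\qquad \Delta_t:=R(m_t)-Q(m_t,d_t)\ge0 .$$

By Danskin's theorem, the Clarke subdifferential $\partial F(x)$ is the convex hull of the vectors $G(x,d)$ over the maximizers $d$. The gap $\Delta_t$ measures how far the actual step is from being a maximizer.

### 4.2 Key Assumptions

**Assumption 4.1 (Loss).** Fix $\ell\ge1$. The loss belongs to the class $\mathcal L_k$ of $C^k$ functions $L:\mathbb R^D\to[0,\infty)$ with $\|\nabla^jL\|\le\ell$ for $2\le j\le k$. Each result specifies $k$.

**Definition 4.2 (Regular and isotropic profiles).** Fix $\kappa\ge1$. A profile is *regular* if $\nabla^2h$ is bounded by $\kappa$, is $\kappa$-Lipschitz, and satisfies $\nabla^2h(p)\succeq I/\kappa$ for $\|p\|\le\ell+1$. A regular profile is *isotropic* if $\nabla h(p)=\omega(\|p\|)\,p$ with $\omega$ positive, continuous and nonincreasing.

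Examples (E1)–(E3) have bounded, Lipschitz, positive definite Hessians, so for every $\ell$ they are regular with some $\kappa$. Examples (E1) and (E2) are isotropic, and their $\kappa$ depends only on $\eta$ and $\ell$. Unless stated otherwise, $O(\cdot)$ hides constants depending only on $\ell$ and $\kappa$.

For isotropic $h$, update (1) is GD with effective LR $\eta_t:=\omega(\|p_t\|)$. We set

$$\eta:=\omega(0),\qquad \eta_*(x):=\frac1{\max\{1/\eta,\ \lambda_1(x)/2\}}.$$

In this case $R=\varphi(\lambda_1)$, where $\varphi(\lambda)=\max_d\big(\frac\lambda8\|d\|^2-\frac12h^*(d)\big)$. The function $\varphi$ is convex, vanishes for $\lambda\le2/\eta$, and is strictly increasing beyond that. For (E1) we have $h^*(d)=(1-\sqrt{1-\|d\|^2})/\eta$, which gives (2). For (E2), $\varphi(\lambda)$ lies between $\frac1{32}(\lambda-2/\eta)_+$ and $\frac18(\lambda-2/\eta)_+$.

### 4.3 Operating on the Edge of Stability

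The potential of Section 3 extends to general losses as

$$V_t:=2L(m_t)-\tfrac12\big(L(x_t)+L(x_{t+1})\big)+\tfrac{r^2}2h^*(d_t).$$

**Theorem 4.3 (Descent without stability).** Let $L\in\mathcal L_3$ and let $h$ be any profile. Every run of (1), with or without noise, satisfies

$$V_{t+1}\le V_t-\tfrac{r^2}2B_t+\ell r^2\|e_t\|,\qquad -\ell r^2\le V_t\le L(x_t)+\ell r^2 .$$

If $h$ is regular, then for all $t_1<t_2$,

$$\sum_{t=t_1}^{t_2-1}\Big(\|e_t\|^2+\min\{\|\nabla L(m_t)\|,r\}^2\Big)=O\big(L(x_{t_1})+r^2+r^4(t_2-t_1)\big).\tag{3}$$

So in a long run, single steps may have length of order $r$ while the typical two-step displacement is $O(r^2)$.

The first part also covers nonsmooth profiles. Suppose $h$ is a norm and there is no noise. Then $B_t=h(p_t)+h(p_{t+1})-d_t^\top\bar H_td_t$, where $\bar H_t$ is the Hessian averaged over the step, and the long-run mean of $B_t$ is $O(r)$. Hence two consecutive inverse effective LRs, $h(p_t)$ and $h(p_{t+1})$, add up on average to the curvature along the step. This is a directional form of the two-step stableness identity of Arora et al. (2022), for every norm and every loss in $\mathcal L_3$.

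Controlling the curvature in all directions requires the perturbation. Call step $t$ *$\delta$-settled* if $\|e_t\|\le\delta^2r/\kappa$ and $S(x_t)\le2+\delta$.

**Theorem 4.4 (Control of sharpness).** Let $L\in\mathcal L_3$, let $h$ be regular, and let $r$ be small in terms of $\ell,\kappa$. Put $\iota=\log(D/r)$ and suppose $\iota\sqrt r\le\delta\le1$. For a perturbed run from any $x_0$, with probability at least $1-r^{10}$, every interval $[t_1,t_2)\subset[0,r^{-10}]$ contains at most

$$O\Big((\iota/\delta)^4\big(1+L(x_{t_1})/r^2+r^2(t_2-t_1)\big)\Big)$$

steps that are not $\delta$-settled. At every $\delta$-settled step:

1. $\|\nabla_dQ(m_t,d_t)\|=O(\delta^2)$ and $\nabla^2_dQ(m_t,d_t)\preceq O(\delta)I$.
2. If $h$ is isotropic, then $\Delta_t=O(\delta)$ and $\eta_t=\eta_*(m_t)+O(\delta)$.

For example, take $L(x_0)\le1$ and $\delta=r^{1/4}$. Then only a fraction $O(\iota^4r)$ of the first $r^{-4}$ steps is unsettled. The perturbation cannot be dropped, since a noiseless run started at a sharp minimizer never moves.

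### 4.4 Results for Clipped and Normalized GD

Let $h$ be isotropic. We measure progress by

$$\Psi_t:=F(m_t)+r^2\Delta_t,$$

which bounds $F(m_t)$ from above and agrees with it up to $O(r^2\delta)$ at $\delta$-settled steps. Gradients are evaluated at the LR-weighted midpoint:

$$y_t:=\frac{\eta_tx_t+\eta_{t+1}x_{t+1}}{\eta_t+\eta_{t+1}},\qquad G_t:=G(y_t,d_t).$$

Let $w:=\lceil r^{-11/7}\rceil$. For the window $I_t:=\{t,\dots,t+w-1\}$, put $\bar G_t:=\frac1w\sum_{s\in I_t}G_s$.

**Theorem 4.5 (Descent Lemma on the Edge of Stability).** For all $\zeta\in(0,1)$ and $\Lambda\ge1$ there is $r_0=r_0(D,\ell,\kappa,\zeta,\Lambda)>0$ with the following property. Let $r\le r_0$, let $h$ be isotropic, let $L\in\mathcal L_6$, and consider a perturbed run from any $x_0$. With probability at least $1-r^{10}$, every window $I_t$ with $t+w\le r^{-10}$ is either *fast*, meaning that $\Psi_{t+w}\le\Psi_t-\Lambda r^4w$, or satisfies all of the following.

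1. *The $G_s$ are approximate subgradients near $m_t$.* All but $r^{1/5}w$ steps of the window are $r^{4/9}$-settled. With constants that may depend on $\Lambda$,
$$\max_{s\in I_t}\|y_s-m_t\|=O(r^{3/7}),\qquad \frac1w\sum_{s\in I_t}\|G_s\|^2=O(r^4).$$
2. *The window is a subgradient step:*
$$\|m_{t+w}-m_t+w\,\eta_*(m_t)\,\bar G_t\|\le\zeta r^2w.$$
3. *The step makes progress:*
$$\Psi_{t+w}\le\Psi_t-w\,\eta_*(m_t)\,\|\bar G_t\|^2+\zeta r^4w .$$

The penalty contributes order $r^2$ to $\bar G_t$, so the errors in items 2 and 3 are arbitrarily small compared with the scale of its effect. Since $r_0$ does not depend on $L$, the loss may depend on $r$. The theorem therefore covers tilted valleys $L_0+r^2L_1$, long valleys along which the loss falls by order one, spectra with no gap, and collisions of top eigenvalues.

As a check on the constants, let $\eta\to\infty$ formally in (2). The penalty then contributes the velocity $-\frac2{\lambda_1}\cdot\frac{r^2}8\nabla\lambda_1=-\frac{r^2}4\nabla\log\lambda_1$, as in the flow of Arora et al. (2022).

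**Corollary 4.6 (Convergence).** In the setting of Theorem 4.5, let $\epsilon\in(0,1)$, let $L(x_0)\le\bar L$, and let $r$ be small in terms of $D,\ell,\kappa,\epsilon,\bar L$. Put $T=(\bar L+1)\epsilon^{-3}r^{-4}$. With probability at least $1-r^{10}$:

1. $F(m_t)\le\Psi_t\le\Psi_s+\epsilon r^4(t-s)+O(r^{17/7})$ for all $s\le t\le T$.
2. Among the first $\lceil T/w\rceil$ consecutive disjoint windows, all but a fraction $O(\epsilon)$ satisfy item 1 of Theorem 4.5 and $\|\bar G_t\|\le\epsilon r^2$.

For (E1) and (E2), the same holds for every $C^6$ loss $L\ge0$ with compact sublevel sets, with $\ell$ depending on $L$ and $\bar L$.

**Corollary 4.7 (Arbitrary sets of minimizers).** Fix an isotropic $h$, a time $\tau>0$, and a loss $L\in\mathcal L_6$ that is real-analytic near its zero set. Let $r\to0$ with $x_0$ bounded and $L(x_0)=O(r^2)$. With probability tending to one, a perturbed run satisfies

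$$\varphi(\lambda_1(m_t))\le\varphi(\lambda_1(m_s))+o(1)\qquad\text{uniformly in } s\le t\le\tau/r^2 .$$

Here the zero set may be singular and the rank of the Hessian may vary along it.

### 4.5 Results for Sign and Spectral Descent

For a general regular profile, $Q(x,\cdot)$ can have many local maxima. Theorem 4.4 says that $d_t$ approximately satisfies the conditions for one of them. When that maximum is nondegenerate, meaning $S<2$, the method decreases the corresponding branch $L+r^2Q$. This can happen at arbitrarily large sharpness, because $\nabla h$ saturates. For $\gamma\in(0,1]$ define

$$U_t:=\tfrac12\big(L(x_t)+L(x_{t+1})\big)-\tfrac{r^2}2h^*(d_t)+\tfrac1\gamma e_t^\top\nabla^2L(x_t)e_t .$$

**Theorem 4.8.** Let $L\in\mathcal L_4$ and let $h$ be regular. Then $U_t=L(m_t)+r^2Q(m_t,d_t)+O(r^4+\|e_t\|^2/\gamma)$. Moreover, there is $c=c(\ell,\kappa)>0$ such that, with or without noise, if $r\le c\gamma$, $\|e_t\|\le c\gamma r$ and $S(x_t)\le2-\gamma$, then

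$$U_{t+1}\le U_t-c\,\|G(m_t,d_t)\|^2+O(r^6).$$

### 4.6 Results for Plain GD

Plain GD, $x_{t+1}=x_t-\eta(\nabla L(x_t)+\xi_t)$, coincides with (E2) until its first step longer than $r/2$. All the results above apply up to that time, with $\eta_t=\eta$ and $y_t=m_t$. At $\delta$-settled steps, Theorem 4.4 gives

$$\lambda_1(m_t)\le\tfrac2\eta+O(\delta),\qquad \big\|\big(\nabla^2L(m_t)-\tfrac2\eta I\big)d_t\big\|=O(\delta^2).$$

For a window that is not fast, put $\Sigma_t=\frac{r^2}{4w}\sum_{s\in I_t}d_sd_s^\top\succeq0$. Item 1 of Theorem 4.5 then yields $\lambda_1(m_t)\le2/\eta+o(1)$ and

$$\big(\nabla^2L(m_t)-\tfrac2\eta I\big)\Sigma_t=o(r^2),\qquad \bar G_t=\frac1w\sum_{s\in I_t}\nabla L(m_s)+\tfrac12\nabla^3L(m_t)[\Sigma_t]+o(r^2).$$

These are the feasibility condition, the complementarity condition and the drift of the central flow. The bound $\|\bar G_t\|\le\epsilon r^2$ becomes a window-averaged KKT condition for minimizing $L$ subject to $\lambda_1\le2/\eta$.

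## 5 Proof Overview

**The potential (Appendix A).** Seen from $x_{t+1}$, both $V_t$ and $V_{t+1}$ involve the same function of the step, and its quadratic Taylor term vanishes. The curvature therefore never enters the increment of $V_t$.

**Control of sharpness (Appendix B).** If $S(x_t)>2+\delta$, two runs with slightly different noise cannot both stay near the same two-cycle. Leaving the cycle makes $\sum_s\|e_s\|^2$ large, and (3) limits how often this can happen.

**The Descent Lemma (Appendix C).** Within a window, $G_s$ can fluctuate by as much as its mean, and $L$ is far from linear at the accuracy we need. We must show that the fluctuations do no net work. At this accuracy $L$ is a polynomial of degree five, although after rescaling its coefficients are unbounded. The degree alone lets us sort the steps into boundedly many colors, on each of which $F$ is nearly affine. Differentiating along each color gives the chain rule in the limit.

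## 6 Conclusion

For gradient methods with short steps, period-two motion, control of sharpness and long-run descent follow from smoothness of the loss. No manifold, eigengap or special initialization is needed.

The results have limits. The threshold $r_0$ in Theorem 4.5 comes from a compactness argument, so it is not explicit and may depend on $D$. For plain GD we assume, and do not prove, that the steps stay short. Exact normalization and hard clipping are covered only by the first part of Theorem 4.3. Momentum, minibatch noise and the origin of progressive sharpening are not treated.

## A Omitted Proofs for the Potential

Put $q_t:=p_t+p_{t+1}$. Call step $t$ *calm* if $\|e_t\|\le r/\kappa$.

**Lemma A.1.** Let $L\in\mathcal L_3$ and let $h$ be regular. Then $\min\{\|q_t\|,2\}\le\kappa\|e_t\|/r$. At a calm step, $\|q_t\|\le\kappa\|e_t\|/r$, and the vectors $p_t$, $p_{t+1}$ and $\nabla L(x_t)/r$ have norm at most $\ell+1$.

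*Proof.* Since $\nabla h$ is odd, $-e_t/r=\nabla h(p_{t+1})-\nabla h(-p_t)$. The segment from $-p_t$ to $p_{t+1}$ has direction $q_t$, and its midpoint has norm $\frac12\|p_{t+1}-p_t\|\le\frac12(\ell+2\sigma/r)\le\ell$. So $\nabla^2h\succeq I/\kappa$ on a part of the segment of length $\min\{\|q_t\|,2\}$, and $\nabla^2h\succeq0$ on the rest. Integrating along the segment gives the first claim. At a calm step it gives $\|q_t\|\le1$, and the other claims follow. $\square$

**Proof of Theorem 4.3.** Let $\phi_x(u):=2L(x+u/2)-\frac12L(x+u)-\frac12L(x)$. Then $\phi_x(0)=L(x)$ and

$$V_t-\tfrac{r^2}2h^*(d_t)=\phi_{x_t}(-rd_t)=\phi_{x_{t+1}}(rd_t).$$

In $\nabla\phi_x(u)=\nabla L(x+u/2)-\frac12\nabla L(x+u)$, the terms linear in $u$ cancel. Hence $\|\nabla\phi_x(u)-\frac12\nabla L(x)\|\le\frac38\ell\|u\|^2$, and

$$\|\nabla\phi_{x_t}(u)-\tfrac r2p_t\|\le\ell r^2\qquad\text{for }\|u\|\le r.\tag{4}$$

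Apply (4) at time $t+1$ along the segment from $rd_t$ to $-rd_{t+1}=rd_t+e_t$. This gives

$$V_{t+1}-V_t\le\tfrac r2\langle p_{t+1},e_t\rangle+\tfrac{r^2}2\big(h^*(d_{t+1})-h^*(d_t)\big)+\ell r^2\|e_t\|=-\tfrac{r^2}2B_t+\ell r^2\|e_t\|.$$

Next apply (4) at time $t$ from $0$ to $-rd_t$, and use $h^*(d_t)=\langle p_t,d_t\rangle-h(p_t)$. This gives $V_t\le L(x_t)-\frac{r^2}2h(p_t)+\ell r^3$, which implies the upper bound because $h\ge0$. The lower bound follows from $\frac12(L(x_t)+L(x_{t+1}))\le L(m_t)+\ell r^2/8$ and $L,h^*\ge0$.

If $h$ is regular, then $h^*$ is $1/\kappa$-strongly convex, so $r^2B_t\ge\|e_t\|^2/(2\kappa)$. Thus

$$V_{t+1}-V_t\le-\frac{\|e_t\|^2}{4\kappa}+\ell r^2\|e_t\|\le-\frac{\|e_t\|^2}{8\kappa}+2\kappa\ell^2r^4.\tag{5}$$

Summing (5) bounds $\sum_t\|e_t\|^2$ as in (3). Finally, $\nabla L(m_t)=\frac r2q_t+O(r^2)$, so Lemma A.1 gives $\min\{\|\nabla L(m_t)\|,r\}=O(\|e_t\|+r^2)$. $\square$

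## B Omitted Proofs for the Control of Sharpness

Assume the hypotheses of Theorem 4.4. Let $K:=\lceil250\,\iota/\delta\rceil$ and $\theta:=c_0/K$, where $c_0=c_0(\ell,\kappa)\le1/\kappa$ is fixed below. Since $K=O(r^{-1/2})$, we have $r\le\theta$ for small $r$.

**Lemma B.1 (Escape).** If $S(x_0)>2+\delta$, then $\Pr\big[\sum_{s=0}^K\|e_s\|\le\theta r\big]\le r^{21}$.

*Proof.* Call a run *quiet* if the event holds. We may assume that some run is quiet. Put $p=\nabla L(x_0)/r$, $P=\nabla^2h(p)$ and $H=\nabla^2L(x_0)$. Steps $0,\dots,K$ of a quiet run are calm, so $I/\kappa\preceq P\preceq\kappa I$ by Lemma A.1.

In a quiet run, for $s\le K+1$, the even iterates lie within $\theta r$ of $x_0$ and all iterates lie within $2r$ of $x_0$. So $p_s=p+O(\theta)$ for even $s$, and Lemma A.1 gives $p_s=-p+O(\theta)$ for odd $s$.

The matrix $J=I-PH$ is self-adjoint for the norm $\|z\|_P^2=z^\top P^{-1}z$, and it has the eigenvalue $1-S(x_0)$. Its operator norm $\mu$ is therefore at least $1+\delta$. Choose $u$ with $\|u\|_P=1$ and $Ju=\pm\mu u$.

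Consider two quiet runs whose noises differ only at time $0$, with $\xi_0'-\xi_0=aP^{-1}u$. Put $z_s=x_s-x_s'$. Because $\nabla^2h$ is even and Lipschitz, the mean value formula gives

$$z_1=a\,(u+O(\theta)),\qquad z_{s+1}=(J+O(\theta))\,z_s\quad(1\le s\le K).$$

Expanding the product, we find $C=C(\ell,\kappa)$ such that

$$\|z_{K+1}-aJ^Ku\|_P\le|a|\,\mu^K\big((1+C\theta)^{K+1}-1\big).$$

Choose $c_0$ so that the last bracket is at most $\frac12$. Then $\frac12|a|\mu^K\le\|z_{K+1}\|_P\le4r\sqrt\kappa$, and hence

$$\|\xi_0'-\xi_0\|\le b:=8\kappa r(1+\delta)^{-K}\le8\kappa r\,(r/D)^{125}.$$

So for fixed $\xi_1,\xi_2,\dots$, the quiet values of $\xi_0$ meet each line parallel to $P^{-1}u$ in a set of diameter at most $b$. The volumes of the unit balls in dimensions $D-1$ and $D$ have ratio at most $\sqrt D$. By Fubini's theorem, the probability is at most $b\sqrt D/\sigma\le r^{21}$. $\square$

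**Lemma B.2 (Counting).** With probability at least $1-r^{10}$, every interval $[t_1,t_2)\subset[0,r^{-10}]$ contains

$$O\Big(K^4r^{-2}\sum_{s=t_1}^{t_2+K-1}\|e_s\|^2\Big)$$

steps that are not $\delta$-settled.

*Proof.* Apply Lemma B.1 at each time $t\le r^{-10}$, using the Markov property and a union bound. With the stated probability, $S(x_t)>2+\delta$ implies $\sum_{s=t}^{t+K}\|e_s\|>\theta r$ for all these $t$. By Cauchy–Schwarz, it then implies $\sum_{s=t}^{t+K}\|e_s\|^2\ge\theta^2r^2/(K+1)$. Each $s$ occurs in at most $K+1$ such sums, which bounds the number of steps with $S(x_t)>2+\delta$. The steps with $\|e_t\|>\delta^2r/\kappa$ are counted by Markov's inequality, since $\delta^{-1}\le K$. $\square$

**Proof of Theorem 4.4.** The count follows from Lemma B.2 and (3), because $r^4K\le r^2$.

Let $t$ be $\delta$-settled, and hence calm. Put $H=\nabla^2L(m_t)$, and recall that $r\le\delta^2$. The map $\nabla h$ is a local diffeomorphism at $p_t$, so $\nabla h^*(d_t)=p_t$ and $\nabla^2h^*(d_t)=\nabla^2h(p_t)^{-1}$. From $p_{t+1}=p_t-Hd_t+O(r)$ and Lemma A.1,

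$$4\nabla_dQ(m_t,d_t)=Hd_t-2p_t=-q_t+O(r)=O(\delta^2).\tag{6}$$

The bound $S(x_t)\le2+\delta$ says that $\nabla^2L(x_t)\preceq(2+\delta)\nabla^2h(\nabla L(x_t)/r)^{-1}$. Therefore

$$4\nabla_d^2Q(m_t,d_t)=H-2\nabla^2h(p_t)^{-1}\preceq O(\delta)I.\tag{7}$$

This proves item 1.

Now let $h$ be isotropic. For any unit vector $u$ we have $\omega(s)=\int_0^1u^\top\nabla^2h(s\tau u)u\,d\tau$. So $\omega$ is $\kappa$-Lipschitz and takes values in $[1/\kappa,\kappa]$ on $[0,\ell+1]$. Differentiating $\nabla h(p)=\omega(\|p\|)p$ gives

$$\nabla^2h(p_t)^{-1}=\eta_t^{-1}I+\beta\,\hat d\hat d^\top,\qquad 0\le\beta=O(\|d_t\|),$$

where $\hat d$ is a unit vector parallel to $d_t=\eta_tp_t$.

Let $\tilde H=H-\frac2{\eta_t}I$, with top eigenvalue $\nu$ and unit top eigenvector $v$. By (6), $\|\tilde Hd_t\|=O(\delta^2)$, so $|\nu\langle v,d_t\rangle|=O(\delta^2)$. By (7), $\nu\le O(|\langle v,d_t\rangle|+\delta)$. If $\nu>0$, multiplying by $\nu$ gives $\nu^2=O(\delta^2+\delta\nu)$. In all cases, $\nu\le O(\delta)$.

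Since $\omega$ is nonincreasing, $h$ is a concave function of $\|p\|^2$. Thus $h(p)\le h(p_t)+\frac{\eta_t}2(\|p\|^2-\|p_t\|^2)$ for all $p$. Taking conjugates gives $h^*(d)\ge h^*(d_t)+(\|d\|^2-\|d_t\|^2)/(2\eta_t)$. For every $d$ in the unit ball, it follows that

$$Q(m_t,d)-Q(m_t,d_t)\le\tfrac18\big(d^\top\tilde Hd-d_t^\top\tilde Hd_t\big)\le O(\delta).$$

So $\Delta_t=O(\delta)$.

Finally, we know that $1/\eta_t\ge1/\eta$ and $1/\eta_t\ge\lambda_1(m_t)/2-O(\delta)$. If $\|d_t\|\ge\delta$, then $\tilde H$ has an eigenvalue of modulus $O(\delta)$, so $1/\eta_t\le\lambda_1(m_t)/2+O(\delta)$. Otherwise $\|p_t\|=O(\delta)$, so $1/\eta_t\le1/\eta+O(\delta)$. In both cases $\eta_t=\eta_*(m_t)+O(\delta)$. $\square$

## C Omitted Proofs for Clipped and Normalized GD

### C.1 One-Step Estimates and a Geometric Lemma

**Lemma C.1.** Let $L\in\mathcal L_4$ and let $h$ be isotropic. There is $C_0=C_0(\ell,\kappa)$ such that, for all $t$,

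$$\Psi_{t+1}\le\Psi_t-\frac{\|e_t\|^2}{8\kappa}+C_0r^4,\qquad0\le\Psi_t\le L(x_t)+O(r^2).\tag{8}$$

At a calm step, with $\bar\eta_t=(\eta_t+\eta_{t+1})/2$, we have $|\eta_{t+1}-\eta_t|=O(\|e_t\|/r)$, $\|y_t-m_t\|=O(\|e_t\|)$, and

$$m_{t+1}-m_t=-\bar\eta_tG_t+O(r^3+\|e_t\|^2).\tag{9}$$

*Proof.* Taylor expansion at $m_t$ gives $V_t=L(m_t)-r^2Q(m_t,d_t)+O(r^4)$. Hence $\Psi_t=V_t+2r^2R(m_t)+O(r^4)$. The function $R$ is $\ell/8$-Lipschitz with values in $[0,\ell/8]$. So (8) follows from the first inequality in (5) and the upper bound on $V_t$.

At a calm step, $|\eta_{t+1}-\eta_t|\le\kappa\|q_t\|=O(\|e_t\|/r)$. Thus $\alpha:=\eta_t/(2\bar\eta_t)=\frac12+O(\|e_t\|/r)$, which bounds $y_t-m_t=(\alpha-\frac12)rd_t$. By (1),

$$m_{t+1}-m_t=-\bar\eta_t\big[\alpha\nabla L\big(y_t+(1-\alpha)rd_t\big)+(1-\alpha)\nabla L\big(y_t-\alpha rd_t\big)\big]+O(\sigma).$$

The bracket equals $\nabla L(y_t)+\frac{\alpha(1-\alpha)}2r^2\nabla^3L(y_t)[d_t,d_t]+O(r^3)$. Since $\alpha(1-\alpha)=\frac14+O(\|e_t\|^2/r^2)$, we obtain (9). $\square$

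A set is *$M$-quasiconvex* if any two of its points $Y,Y'$ are joined inside it by a path of length at most $M\|Y-Y'\|$. We use the following theorem of Kurdyka and Parusiński (2006).

> For every $D$ there is $M\ge1$ such that each semialgebraic set $A\subset\mathbb R^D\times\mathbb R^k$ is a finite union of sets all of whose fibers over $\mathbb R^k$ are $M$-quasiconvex.

**Lemma C.2.** There are $N$ and $M$, depending only on $D$, with the following property. For every polynomial $\pi$ on $\mathbb R^D$ of degree at most $5$, every $z\in\mathbb R^D$ and every $\vartheta>0$, the set $\{Y:\|\nabla\pi(Y)-z\|\le\vartheta\}$ is a union of $N$ pieces, and any two points $Y,Y'$ of one piece satisfy

$$|\pi(Y')-\pi(Y)-\langle z,Y'-Y\rangle|\le M\vartheta\|Y'-Y\|.$$

*Proof.* These sets are the fibers of a single semialgebraic set, whose parameters are $z$, $\vartheta$ and the coefficients of $\pi$. Apply the theorem, and integrate $\nabla\pi-z$ along the connecting path. $\square$

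### C.2 Proof of Theorem 4.5

In this proof, $O(\cdot)$ may also depend on $\Lambda$. Set $\delta=r^{4/9}$ and $\rho=r^2w\asymp r^{3/7}$, and let $K$ be as in Appendix B. As $r\to0$ with $D$ fixed,

$$r\ll\rho^2\ll\delta\ll\rho,\qquad \rho^5\ll r^2,\qquad K/w+K^4r^2\ll r^{1/5}.\tag{10}$$

We work on the event of Lemma B.2, and the rest of the argument is deterministic. Take a window that is not fast, and shift time so that it is $I_0$.

**Step 1: proof of item 1.** Summing (8) gives $\sum_{s<w}\|e_s\|^2=O(r^4w)$. Hence $\|e_s\|^2=O(r^2\rho)$ for each $s<w$, so every step of the window is calm. By Cauchy–Schwarz, $\sum_{s<w}\|e_s\|=O(\rho)$, so $\|y_s-m_0\|=O(\rho)$. By (9), $\|G_s\|=O(\|e_s\|+r^3)$, which gives the mean-square bound. Lemma B.2 on $[0,w-K)$ shows that at most $K+O(K^4r^2w)\le r^{1/5}w$ steps of the window are not $\delta$-settled.

**Step 2: compactness and item 2.** Suppose that no $r_0$ works for items 2 and 3. Then there is a sequence of such windows, with $r=r_n\to0$ and with varying losses and profiles, in each of which item 2 or item 3 fails. For $\tau\in[0,1]$ and $s=\lfloor\tau w\rfloor$, put

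$$f_n(\tau)=\frac{\Psi_s-\Psi_0}{r^2\rho},\qquad u_n(\tau)=\frac{G_s}{r^2}.$$

Let $X_n$ be piecewise linear with $X_n(s/w)=(m_s-m_0)/\rho$.

By Step 1, $u_n$ and $\dot X_n$ are bounded in $L^2[0,1]$. By (8), the function $f_n(\tau)-C_0\lfloor\tau w\rfloor/w$ is nonincreasing, and its values lie in $[-\Lambda-C_0,0]$. Using weak compactness and Helly's theorem, we pass to a subsequence along which:

- $u_n\to u$ and $\dot X_n\to\dot X$ weakly in $L^2$, and $X_n\to X$ uniformly;
- $f_n\to f$ pointwise on $[0,1]$, where $f(0)=0$ and $f(\tau)-C_0\tau$ is nonincreasing;
- $\eta_*(m_0)\to\eta_\infty>0$.

By (9), $\dot X_n=-\bar\eta_su_n+o(1)$ uniformly. The numbers $\bar\eta_s$ are bounded. By Theorem 4.4 and Lemma C.1, they equal $\eta_\infty+o(1)$ at settled steps, whose fraction tends to one. Therefore

$$\dot X=-\eta_\infty u.\tag{11}$$

In particular $X_n(1)+\eta_*(m_0)\int_0^1u_n\to0$. Since $\int_0^1u_n=\bar G_0/r^2$, item 2 holds for large $n$.

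In Steps 3 and 4 we prove the chain rule

$$f(1)\le\int_0^1\langle u,\dot X\rangle\,d\tau.\tag{12}$$

With (11) and Jensen's inequality, it gives $f(1)\le-\eta_\infty\|\int_0^1u\|^2$. Since $r^2\rho=r^4w$, item 3 then also holds for large $n$, which is the desired contradiction.

**Step 3: coloring the steps.** Fix $A\ge\ell$ and $\vartheta\in(0,1)$. Below, $o(1)$ refers to $n\to\infty$ with $A$ and $\vartheta$ fixed. Write $G_s/r^2=g_s+b_s$, where

$$g_s=\nabla L(y_s)/r^2,\qquad b_s=\tfrac18\nabla^3L(y_s)[d_s,d_s].$$

Note that $\|b_s\|\le\ell$. Put $Y_s=(y_s-m_0)/\rho=X_n(s/w)+o(1)$; these points are bounded. Call $s$ *good* if it is $\delta$-settled and $\|g_s\|\le A$. By Step 1, the fraction of steps that are not good is $O(A^{-2})+o(1)$.

Let $\pi_n$ be the degree-five Taylor polynomial at $0$ of $Y\mapsto L(m_0+\rho Y)/(r^2\rho)$. On bounded sets, the errors in value and in gradient are $O(\rho^5/r^2)=o(1)$. In particular $\nabla\pi_n(Y_s)=g_s+o(1)$.

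Fix a finite $\vartheta$-net $\{z_i\}$ of the ball of radius $A$. For large $n$, give each good step a color $j=(i,i',k)$ such that:

- $\|g_s-z_i\|\le\vartheta$ and $\|b_s-z_{i'}\|\le\vartheta$;
- $Y_s$ lies in the $k$-th piece of $\{\|\nabla\pi_n-z_i\|\le2\vartheta\}$ given by Lemma C.2.

The set of colors is finite and independent of $n$. Put $v_j=z_i+z_{i'}$, so that $\|u_n-v_j\|\le2\vartheta$ on steps of color $j$.

Let $s$ and $s'$ both have color $j$. For the loss, Lemma C.2 gives

$$\Big|\frac{L(y_{s'})-L(y_s)}{r^2\rho}-\langle z_i,Y_{s'}-Y_s\rangle\Big|\le2M\vartheta\|Y_{s'}-Y_s\|+o(1).$$

For the regularizer, we use $\Delta_s=O(\delta)$, $\|y_s-m_s\|\le r$ and (10) to get

$$R(y_{s'})\ge Q(y_{s'},d_s)\ge Q(y_s,d_s)+\langle b_s,y_{s'}-y_s\rangle-O(\rho^2)\ge R(y_s)+\langle b_s,y_{s'}-y_s\rangle-O(\delta).$$

The same holds with $s$ and $s'$ exchanged. Since $\delta\ll\rho$,

$$\Big|\frac{R(y_{s'})-R(y_s)}\rho-\langle z_{i'},Y_{s'}-Y_s\rangle\Big|\le\vartheta\|Y_{s'}-Y_s\|+o(1).$$

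At a good step, (9) gives $\|e_s\|=O(Ar^2)$. So $\|y_s-m_s\|$ and $\|\nabla L(y_s)\|$ are both $O(Ar^2)$, and

$$\Psi_s=F(y_s)+O(r^2\delta+A^2r^4)=F(y_s)+o(r^2\rho).$$

Combining these estimates, with $\tau=s/w$ and $\tau'=s'/w$, we obtain

$$\big|f_n(\tau')-f_n(\tau)-\langle v_j,X_n(\tau')-X_n(\tau)\rangle\big|\le3M\vartheta\,\|X_n(\tau')-X_n(\tau)\|+o(1).\tag{13}$$

**Step 4: passing to the limit.** Let $\chi_{n,j}$ be the indicator of the set of $\tau$ for which $\lfloor\tau w\rfloor$ has color $j$. Pass to a further subsequence such that, for every $j$, $\chi_{n,j}\to\chi_j$ weakly in $L^2$, and the sets $\{s/w:s\text{ has color }j\}$ converge in the Hausdorff sense to a compact set $E_j$, possibly empty. Then $\chi_j\ge0$, and $\chi_j=0$ almost everywhere outside $E_j$. The sum $\chi=\sum_j\chi_j$ satisfies $\chi\le1$ and $\int(1-\chi)=O(A^{-2})$.

Suppose $\tau\in(0,1)$ is a continuity point of $f$ and $\tau_n\to\tau$. The monotonicity in Step 2 gives $f_n(\tau_n)\to f(\tau)$. So (13) holds for $f$ and $X$, without the $o(1)$, at all pairs of points of $E_j$ outside a countable set. Almost every point of $E_j$ is a density point of $E_j$ at which $f$ and $X$ are differentiable. Hence

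$$|f'-\langle v_j,\dot X\rangle|\le3M\vartheta\|\dot X\|\qquad\text{almost everywhere on }E_j .$$

Because $f(\tau)-C_0\tau$ is nonincreasing, $f'\le C_0$ almost everywhere and $f(1)\le\int_0^1f'$. Therefore

$$f(1)\le\int\chi f'+C_0\int(1-\chi)\le\sum_j\int\chi_j\langle v_j,\dot X\rangle+O(M\vartheta+A^{-2}).$$

It remains to compare the last sum with the right side of (12). By weak convergence,

$$\sum_j\int\chi_j\langle v_j,\dot X\rangle-\int\langle u,\dot X\rangle=\lim_{n}\int\Big\langle\sum_j\chi_{n,j}v_j-u_n,\ \dot X\Big\rangle .$$

The good steps contribute $O(\vartheta)$ to this integral. The other steps form a set $\Omega_n$ of measure $O(A^{-2})+o(1)$, and they contribute at most $\|u_n\|_{L^2}\big(\int_{\Omega_n}\|\dot X\|^2\big)^{1/2}$. Since $\dot X\in L^2$, the upper limit of this quantity tends to $0$ as $A\to\infty$.

The functions $f$, $u$ and $X$ were fixed before $A$ and $\vartheta$. Letting $A\to\infty$ and $\vartheta\to0$ proves (12), and with it the theorem. $\square$

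### C.3 Proofs of the Corollaries

**Proof of Corollary 4.6.** Apply Theorem 4.5 with $\Lambda=1$ and $\zeta=\epsilon^3/(4\bar L+4)$. Each window raises $\Psi$ by at most $\zeta r^4w$. By (8), a remainder of fewer than $w$ steps raises it by at most $C_0r^4w=O(r^{17/7})$. This proves item 1.

Let $n=\lceil T/w\rceil$, and suppose that $n'$ of the first $n$ windows are fast or have $\|\bar G_t\|>\epsilon r^2$. Put $c_1=\min\{1/\kappa,2/\ell\}$, a lower bound for $\eta_*$. Each of these $n'$ windows changes $\Psi$ by at most $(\zeta-c_1\epsilon^2)r^4w$. Since $\Psi\ge0$ and $\Psi_0\le\bar L+1$,

$$c_1\epsilon^2r^4w\,n'\le\bar L+1+\zeta r^4w\,n\le2\epsilon^3r^4w\,n.$$

So $n'=O(\epsilon n)$, which is item 2.

Now let $L$ have compact sublevel sets. Choose a smooth nondecreasing function $\psi$ that is the identity on $[0,\bar L+1]$ and is constant beyond $\bar L+2$. Then $\psi\circ L$ is Lipschitz and belongs to $\mathcal L_6$ for some $\ell$. For the run on $\psi\circ L$, our choice of $\zeta$ gives $\psi(L(m_t))\le\Psi_t\le\bar L+\frac12$ for all $t\le T+2w$. For small $r$ this run therefore stays in $\{L<\bar L+1\}$, where it coincides with the run on $L$. $\square$

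**Proof of Corollary 4.7.** Here constants may depend on $L$ and $\tau$. Consider the first $2\tau/r^2$ steps. By (3), $\sum_t\|e_t\|^2=O(r^2)$. By Cauchy–Schwarz, the midpoints stay bounded, and they move by $o(1)$ during any $o(r^{-2})$ steps. By (8), $L(m_t)\le\Psi_t=O(r^2)$.

Call a step *typical* if it is $r^{4/9}$-settled and $\|\nabla L(m_t)\|\le r^2\log(1/r)$. By (3) and Theorem 4.4, with probability tending to one only $o(r^{-2})$ steps are not typical. On bounded sets, the Łojasiewicz gradient inequality gives $L^a=O(\|\nabla L\|)$ near the zero set, for some $a\in(0,1)$. So at typical steps $L(m_t)=o(r^2)$ and $\Psi_t=r^2R(m_t)+o(r^2)$.

Given $s$, let $s'$ be the first typical step with $s'\ge s$. Then $s'-s=o(r^{-2})$, so $R(m_t)=R(m_s)+o(1)$ for $s\le t\le s'$. For $t\ge s'$, item 1 of Corollary 4.6 with arbitrarily small $\epsilon$ gives

$$r^2R(m_t)\le\Psi_t\le\Psi_{s'}+o(r^2)=r^2R(m_s)+o(r^2).\qquad\square$$

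## D Omitted Proof for Sign and Spectral Descent

**Proof of Theorem 4.8.** Let $W_t=\frac12(L(x_t)+L(x_{t+1}))-\frac{r^2}2h^*(d_t)$. Taylor expansion at $m_t$ gives $W_t=L(m_t)+r^2Q(m_t,d_t)+O(r^4)$, which implies the first claim.

Take $c\le1/\kappa$, so that step $t$ is calm. Write $e=e_t$, $q=q_t$, $H=\nabla^2L(x_t)$ and $P=\nabla^2h(\nabla L(x_t)/r)$. Put $\varepsilon=r+\|e\|/r\le2c\gamma$. By Lemma A.1 and the smoothness of $L$, we have $\nabla^2h=P+O(\varepsilon)$ on the segments $[-p_t,p_{t+1}]$ and $[p_t,p_{t+2}]$. Hence

$$rq=-P^{-1}e+O(\varepsilon\|e\|),\qquad e_{t+1}=e-r(d_{t+2}-d_t)=(I-PH)e+O(\varepsilon\|e\|+\sigma).\tag{14}$$

Fenchel's equality and $h(p_t)=h(p_{t+1}-q)$ give

$$h^*(d_{t+1})-h^*(d_t)=\frac{\langle p_t,e\rangle}r+\big[h(p_{t+1}-q)-h(p_{t+1})+\langle d_{t+1},q\rangle\big].$$

The bracket equals $\frac12q^\top Pq+O(\varepsilon\|q\|^2)$. Also, $L(x_{t+2})-L(x_t)=\langle\nabla L(x_t),e\rangle+\frac12e^\top He+O(\|e\|^3)$. The first-order terms cancel up to the noise, so

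$$W_{t+1}-W_t=\tfrac14e^\top(H-P^{-1})e+O(\varepsilon\|e\|^2+\sigma\|e\|).$$

Put $z=P^{-1/2}e$ and $\hat H=P^{1/2}HP^{1/2}$, so that $\hat H\preceq(2-\gamma)I$. By (14),

$$e_{t+1}^\top\nabla^2L(x_{t+1})e_{t+1}-e^\top He=-z^\top\hat H^2(2I-\hat H)z+O(\varepsilon\|e\|^2+\sigma\|e\|+\sigma^2).$$

Adding $1/\gamma$ times this identity to the previous one yields

$$U_{t+1}-U_t\le-z^\top\big(\tfrac14(I-\hat H)+\hat H^2\big)z+O(c\|e\|^2+\sigma).$$

For all real $a$ we have $\frac14(1-a)+a^2\ge\frac{15}{64}$, and $\|z\|^2\ge\|e\|^2/\kappa$. So for small $c$, $U_{t+1}-U_t\le-\|e\|^2/(5\kappa)+O(\sigma)$.

Finally, Taylor expansion at $m_t$ gives $rq=2G(m_t,d_t)+O(r^3)$. By Lemma A.1, $\|G(m_t,d_t)\|^2=O(\|e\|^2+r^6)$. Decreasing $c$ once more completes the proof. $\square$
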